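# LipSDP Without Penalties or Eigenvalues: Sharp Width-Independent Guarantees for Local Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

LipSDP bounds the Lipschitz constant of a neural network by a semidefinite program. Wang et al. (2024) proved that this program is equivalent to a nonsmooth eigenvalue problem with an explicit penalty parameter. We first determine the smallest exact value of that parameter. We then remove both the penalty and the eigenvalue: LipSDP equals the largest output of a lifted network whose neurons carry vectors in $\mathbb R^r$, for large enough $r$. Our main theorem concerns small $r$. With $d$ hidden layers and any $r\ge3$, backpropagation at any second-order critical point yields a feasible point of LipSDP in closed form. Apart from an arbitrarily small smoothing error, its Lipschitz bound is optimal within a factor
$$\exp\big(O(\min\{d^2/r,\ d/r^{2/3}\})\big),$$
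whatever the widths and weights. We construct local maxima that attain both terms in the exponent up to a constant. Thus the rank needed for all local maxima to be within a factor $1+\alpha$ of LipSDP is $\Theta(\min\{d^2/\alpha,(d/\alpha)^{3/2}\})$.

## 1 Introduction

Lipschitz bounds underlie many certificates of robustness and stability for neural networks. LipSDP (Fazlyab et al., 2019) is often far tighter than the product of the layer norms, but interior point methods cannot solve it for large networks.

Wang et al. (2024) addressed this by moving the semidefinite constraint into the objective. Their main theorem states that the resulting problem, EP-LipSDP, gives the same bound as LipSDP. Two costs remain. The penalty parameter can grow linearly with the width and exponentially with the depth. Also, each evaluation requires the largest eigenvalue of a matrix with one row per neuron, and underestimating it can invalidate the bound.

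In this work, we strengthen their equivalence so that neither cost is incurred. We parameterize the low-rank factorization of the primal SDP by one unit vector per neuron. The objective is then a forward pass with batch size $r$. This problem is nonconvex, and the main task is to control its local optima. Our contributions are as follows.

- We find the exact penalty threshold of EP-LipSDP, bound it optimally in terms of operator norms, and give an equivalent penalty-free problem (Theorem 1).
- We prove that second-order critical points of the new problem give LipSDP certificates whose loss depends only on rank and depth (Theorem 2). The weights need not be generic.
- We prove that the exponent of this loss is sharp up to an absolute constant, jointly in rank and depth (Theorem 3).

Theorem 1 follows from standard duality and rank reduction. Theorems 2 and 3 are the main results.

## 2 Related Work

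The closest work is Wang et al. (2024), which builds on eigenvalue formulations of SDPs (Helmberg & Rendl, 2000; Dathathri et al., 2020). The link between exact penalties and trace bounds is standard (Liao et al., 2023). Chordal decomposition (Xue et al., 2022) also preserves LipSDP, but keeps semidefinite constraints. LipLT (Fazlyab et al., 2023), ECLipsE (Xu & Sivaranjani, 2024) and FLIP (Chen & Ren, 2026) compute fast bounds layer by layer. FLIP has an a posteriori suboptimality bound, but these methods are not designed to reach a prescribed accuracy relative to LipSDP.

Low-rank factorization is due to Burer & Monteiro (2003). Under a constraint qualification, rank-deficient second-order critical points are optimal (Journée et al., 2010). For generic costs, all second-order critical points are optimal at a rank of the order of the square root of the number of constraints (Boumal et al., 2020). Chiu & Zhang (2023) apply the factorization to local robustness verification. They obtain a constraint qualification from nonzero preactivations, as we do, and certify their bounds with an eigenvalue computation.

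Mei et al. (2017) proved a dimension-free $O(1/r)$ gap for MaxCut and Orthogonal-Cut SDPs. Recent refinements treat products of spheres (arXiv:2612.34824) and polyhedral diagonal constraints with off-diagonal interval constraints (arXiv:2612.40367). We borrow from Mei et al. the idea of averaging the second-order condition over $r$ test directions. The constraints of LipSDP, however, are indefinite and link consecutive layers. Correcting a test direction at one neuron therefore disturbs all later layers. This effect produces the exponent $2/3$. To our knowledge, no width-independent guarantee was known for the local optima of this factorization in deep networks.

## 3 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $e_1,\dots,e_r$ for the standard basis of $\mathbb R^r$. Superscripts $(k)$ denote layers. Subscripts $i$ denote rows, which we treat as column vectors.

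### 3.1 A Brief Review of LipSDP and EP-LipSDP

Consider the network
$$x^{(k)}=\phi(W^{(k-1)}x^{(k-1)}+b^{(k-1)})\in\mathbb R^{n_k},\quad k=1,\dots,d,\qquad f(x^{(0)})=Vx^{(d)}+b^{(d)},$$
where $\phi$ is slope-restricted on $[0,1]$. It has $N=n_1+\dots+n_d$ neurons. Put $\pi_k=\prod_{j<k}\|W^{(j)}\|_{\rm op}$.

A *signal* is a tuple $Z=(Z^{(0)},\dots,Z^{(d)})$ with $Z^{(k)}\in\mathbb R^{n_k\times r}$. For a neuron $i$ in layer $k$, let $Y_i=(WZ)_i$ be the corresponding row of $W^{(k-1)}Z^{(k-1)}$. Define
$$\psi_i(Z)=\langle Z_i,Z_i-Y_i\rangle=\tfrac14\big(\|2Z_i-Y_i\|^2-\|Y_i\|^2\big),$$
$$S_{\zeta,\tau}(Z)=\zeta\|Z^{(0)}\|^2+2\sum_i\tau_i\psi_i(Z)-\|VZ^{(d)}\|^2 .$$
The quadratic form $S_{\zeta,\tau}$ is a sum over the columns of $Z$, so whether it is positive semidefinite does not depend on $r$. LipSDP certifies that $f$ is $L$-Lipschitz, where
$$L^2=\inf\{\zeta:\ \tau\ge0,\ S_{\zeta,\tau}\succeq0\}.\tag{1}$$
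The rank-$r$ factorization of its primal form is
$$\max\ \|VZ^{(d)}\|\quad\text{subject to}\quad\|Z^{(0)}\|=1,\quad\psi_i(Z)\le0\ \text{ for all } i.\tag{2}$$

Suppose that the output is scalar, so that $V=v$ is a row vector. For $i$ in layer $k$, put $c_i=\|W_i^{(k-1)}\|^2\pi_{k-1}^2$. Let $C$ be the matrix of the following quadratic form in a scalar $t$ and a one-column signal $\xi$:
$$\Big(\sum_ic_i\lambda_i+\gamma-\zeta\Big)t^2+2t\,v\xi^{(d)}-\gamma\|\xi^{(0)}\|^2-2\sum_i\tau_i\psi_i(\xi)-\sum_i\lambda_i\xi_i^2 .$$
EP-LipSDP with penalty parameter $\rho\ge0$ is
$$\mathrm{EP}(\rho)=\inf_{\zeta,\gamma,\tau,\lambda\ge0}\ \zeta+\rho\max\{0,\lambda_{\max}(C)\}.$$
Theorem 2 of Wang et al. (2024) gives $\mathrm{EP}(\rho)=2L$ for
$$\rho=2+\sum_ic_i=2+\sum_{k=1}^d\|W^{(k-1)}\|^2\,\pi_{k-1}^2.\tag{3}$$

## 4 Main Theoretical Results

### 4.1 An Exact Formulation Without a Penalty

Fix $\delta\ge0$. The parameter $\Theta$ consists of a matrix $Z^{(0)}\in\mathbb R^{n_0\times r}$ of norm one and a unit vector $u_i\in\mathbb R^r$ for each neuron. Compute, layer by layer,
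$$s_i=\sqrt{\|Y_i\|^2+\delta^2},\qquad Z_i=\tfrac12(Y_i+s_iu_i),\qquad F_{r,\delta}(\Theta)=\|VZ^{(d)}\|.\tag{4}$$
This is a vector-valued form of the classical loop transformation. For $\delta>0$, the function $F_{r,\delta}^2$ is analytic on the whole product of spheres. For $\delta=0$, it is analytic wherever no $Y_i$ vanishes.

**Theorem 1.**

(a) *If $r\ge\min\{\sqrt{2N+2},\ \max_k(n_{k-1}+n_k)\}$, then $\max_\Theta F_{r,0}(\Theta)=L$. For every $r$ and $\delta$, we have $F_{r,0}\le L$ and $|F_{r,\delta}-F_{r,0}|\le K\delta$, where*
$$K=\tfrac12\|V\|_{\rm op}\sum_{k=1}^d\sqrt{n_k}\prod_{j=k}^{d-1}\|W^{(j)}\|_{\rm op}.$$

(b) *Suppose that the output is scalar and $L>0$. Then $\mathrm{EP}(\rho)=2L$ if and only if*
$$\rho\ge\rho^\star:=2+\min_Z\sum_{k=1}^d\|Z^{(k)}\|^2,$$
*where $Z$ ranges over the maximizers of (2) with $r=n_0+N$. Moreover, $\rho^\star\le2+\sum_{k=1}^d\pi_k^2$, with equality when every $W^{(k)}$ is a multiple of the identity.*

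The proof is in Appendix A. Part (b) divides each summand in (3) by the stable rank $\|W^{(k-1)}\|^2/\|W^{(k-1)}\|_{\rm op}^2$, which can equal the width. It also shows that the exponential dependence on depth cannot be removed within EP-LipSDP.

### 4.2 Certificates from Second-Order Critical Points

We call $\Theta$ a *second-order critical point* if all $s_i>0$, the Riemannian gradient of $F_{r,\delta}^2$ vanishes, and its Riemannian Hessian is negative semidefinite. The first requirement is automatic when $\delta>0$.

Backpropagation of $\frac12F_{r,\delta}^2$ through (4) computes
$$G^{(d)}=V^{\mathsf T}VZ^{(d)},\qquad H_i=\tfrac12\Big(G_i+\langle u_i,G_i\rangle\frac{Y_i}{s_i}\Big),\qquad G^{(k-1)}=(W^{(k-1)})^{\mathsf T}H^{(k)}.\tag{5}$$
From it we read off the multipliers
$$\zeta=\|G^{(0)}\|,\qquad\tau_i=\|G_i\|/s_i.\tag{6}$$
These need not be feasible for (1). We correct them by an *inflation* that does not depend on the weights:
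$$\hat\zeta=e^{2(d+1)\varepsilon}\zeta,\qquad\hat\tau^{(k)}=e^{2(d+1-k)\varepsilon}\tau^{(k)},\tag{7}$$
where
$$\varepsilon=\varepsilon(d,r)=\begin{cases}\min\{17r^{-2/3},\ 4(d+2)/r\}&\text{if }r\ge6(d+2)(d+5),\\ 17r^{-2/3}&\text{otherwise.}\end{cases}$$
Only finitely many pairs $(d,r)$ satisfy $d^3<r<6(d+2)(d+5)$. Hence $(d+1)\varepsilon=O(\min\{d^2/r,\ d/r^{2/3}\})$.

**Theorem 2.** *Let the network be arbitrary, and let $r\ge3$ and $\delta\ge0$.*

(a) *At every second-order critical point, the pair $(\hat\zeta,\hat\tau)$ is feasible for LipSDP, and*
$$L\ \le\ \sqrt{\hat\zeta}\ \le\ e^{(d+1)\varepsilon}(L+K\delta).$$

(b) *Suppose that $r>N$, or that $r>n_1$ and $W^{(1)},\dots,W^{(d-1)}$ have full row rank. Then (a) holds with $\varepsilon=0$, and every second-order critical point is a global maximizer.*

(c) *Every local maximizer $Z$ of (2), including those with vanishing preactivations, satisfies*
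$$e^{-(d+1)\varepsilon}L\le\|VZ^{(d)}\|\le L.$$

The proof is in Appendices B and C. In outline, feasibility is an eigenvalue bound for a block tridiagonal matrix. Restricting an eigenvector to $\ell$ consecutive layers costs $O(\ell^{-2})$. Converting the restricted vector into tangent directions costs $O(\ell/r)$. Taking $\ell\approx r^{1/3}$ balances the two costs, while keeping all layers avoids the first.

### 4.3 Sharpness

**Theorem 3.** *For all $d,r\ge1$, there is a network with $d$ hidden layers of width $4r$ and invertible $W^{(1)},\dots,W^{(d-1)}$ such that (2) has a local maximizer of value $1$, while*
$$L\ge\Big(1+\frac{\min\{d,\lfloor r^{1/3}\rfloor\}}{400\,r}\Big)^d.$$
*This point is also a local maximizer of $F_{r,0}$ with all $Y_i\ne0$. After adding one hidden layer of width $8r$, the same conclusions about the local maximizer and $L$ hold with a scalar output.*

The construction is in Appendix D. By Theorems 2 and 3, for $r\ge3$,
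$$\sup\ \log\frac{L}{\|VZ^{(d)}\|}=\Theta\Big(\min\Big\{\frac{d^2}r,\ \frac d{r^{2/3}}\Big\}\Big),$$
where the supremum is over networks of depth $d$ with $L>0$ and local maximizers of (2). Solving for $r$ gives the rank stated in the abstract, for $0<\alpha\le1$. In particular, the MaxCut rate $O(1/r)$ does not hold per layer. Theorem 3 also shows that the condition $r>n_1$ in Theorem 2(b) is optimal up to a factor of four.

## 5 Using the Formulation

**Cost.** Evaluating (4)–(7) takes one forward and one backward pass with batch size $r$. Beyond the weights and the output, it stores $O((n_0+N)r)$ numbers. The weights are accessed only through matrix products, so convolutions need not be expanded.

**Gradient ascent.** Consider the iteration that adds $h$ times the Riemannian gradient of $F_{r,\delta}^2$ to $\Theta$ and then renormalizes each factor.

**Corollary 1.** *Let $r\ge3$ and $\delta>0$. For every sufficiently small $h>0$ and almost every initial point, the iteration converges to a second-order critical point. The multipliers (7) converge to a LipSDP certificate satisfying Theorem 2(a).*

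**Inexact points.** Put $t_d=1$ and $t_{k-1}=1+t_k\|W^{(k-1)}\|_{\rm op}^2$. Let $\zeta^\circ=t_0$, and let $\tau_i^\circ=t_k$ for $i$ in layer $k$. Summing the inequalities $2\psi_i(Z)\ge\|Z_i\|^2-\|Y_i\|^2$ gives
$$\zeta^\circ\|Z^{(0)}\|^2+2\sum_i\tau_i^\circ\psi_i(Z)\ge\|Z\|^2.\tag{8}$$
Thus adding $\nu(\zeta^\circ,\tau^\circ)$ to the multipliers absorbs any error of size $\nu\|Z\|^2$ in $S$. For each $\nu>0$, this makes the multipliers in Corollary 1 feasible after finitely many steps.

## 6 Discussion

LipSDP can be approximated to any relative accuracy by local optimization of a smooth function, at a rank independent of the widths and weights. The order of this rank is now determined. The formulation gives up convexity, and Corollary 1 does not bound the number of iterations. We have not optimized the constants or run experiments. Whether trained networks need much less than the worst-case rank remains open.

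## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- N. Boumal, V. Voroninski, A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 2020.
- S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
- H. Chen, Z. Ren. FLIP: Fast and accurate global Lipschitz estimation for large feedforward networks. arXiv:2612.04353, 2026.
- H.-M. Chiu, R. Y. Zhang. Tight certification of adversarially trained neural networks via nonconvex low-rank semidefinite relaxations. *ICML*, 2023.
- S. Dathathri et al. Enabling certification of verification-agnostic networks via memory-efficient semidefinite programming. *NeurIPS*, 2020.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
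- M. Fazlyab, T. Entesari, A. Roy, R. Chellappa. Certified robustness via dynamic margin maximization and improved Lipschitz regularization. *NeurIPS*, 2023.
- C. Helmberg, F. Rendl. A spectral bundle method for semidefinite programming. *SIAM J. Optim.*, 2000.
- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
- F.-Y. Liao, L. Ding, Y. Zheng. An overview and comparison of spectral bundle methods for primal and dual semidefinite programs. arXiv:2307.07651, 2023.
- S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
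- Z. Wang, B. Hu, A. Havens, A. Araujo, Y. Zheng, Y. Chen, S. Jha. On the scalability and memory efficiency of semidefinite programs for Lipschitz constant estimation of neural networks. *ICLR*, 2024.
- Y. Xu, S. Sivaranjani. ECLipsE: Efficient compositional Lipschitz constant estimation for deep neural networks. *NeurIPS*, 2024.
- A. Xue, L. Lindemann, A. Robey, H. Hassani, G. Pappas, R. Alur. Chordal sparsity for Lipschitz constant estimation of deep neural networks. *CDC*, 2022.
- *Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres.* arXiv:2612.34824.
- *The Grothendieck landscape for a class of SDPs.* arXiv:2612.40367.

## A Proof of Theorem 1

Since $\psi_i\le0$ implies $\|Z_i\|\le\|Y_i\|$, a signal with all $\psi_i\le0$ satisfies
$$\|Z^{(k)}\|\le\|W^{(k-1)}\|_{\rm op}\|Z^{(k-1)}\|\le\pi_k\|Z^{(0)}\|.\tag{9}$$

**Part (a).** By (8), problem (1) is strictly feasible. Strong duality shows that (2) has value $L$ when $r=n_0+N$, and at most $L$ for every $r$.

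Fix the values of the $N+1$ constraint functions at an optimal Gram matrix $ZZ^{\mathsf T}$. The resulting feasible set is compact by (9), so it has an optimal extreme point. The rank $m$ of such a point satisfies $m(m+1)/2\le N+1$ (Pataki, 1998). Hence $r\ge\sqrt{2N+2}$ suffices for (2) to have value $L$.

Alternatively, (2) depends only on the Gram matrices of pairs of adjacent layers. If $r\ge\max_k(n_{k-1}+n_k)$, each pair can be realized in $\mathbb R^r$. An orthogonal map makes each realization agree with the preceding one on their shared layer. So this rank also suffices.

Next, $\psi_i\le0$ holds exactly when $Z_i=\frac12(I+R_i)Y_i$ for some contraction $R_i$. With the other contractions fixed, the objective is convex in $R_i$. Every contraction is a convex combination of orthogonal matrices. We can therefore make the $R_i$ orthogonal, one at a time, without decreasing the objective. The resulting signal has the form (4) with $\delta=0$. Conversely, every signal of that form is feasible for (2). Thus $\max F_{r,0}$ is the value of (2).

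Finally, run (4) at the same $\Theta$ with smoothing $\delta$ and $0$. Then $\|Z_i^\delta-Z_i^0\|\le\|Y_i^\delta-Y_i^0\|+\delta/2$. Iterating over the layers gives the bound $K\delta$.

**Part (b).** The penalty term equals $\max\{\langle C,X\rangle:X\succeq0,\ \operatorname{tr}X\le\rho\}$. This set is compact, so the minimax theorem applies. Writing $X$ as the Gram matrix of a vector $t$ and a signal $Z$, we find that $\mathrm{EP}(\rho)$ is the maximum of $2\,vZ^{(d)}t$ subject to
$$\|Z^{(0)}\|\le\|t\|\le1,\qquad\psi_i(Z)\le0,\qquad\|Z_i\|^2\le c_i\|t\|^2,\qquad\|t\|^2+\|Z\|^2\le\rho.$$
The third family of constraints follows from the first two, by (9) and $\|Z_i\|\le\|Y_i\|$. The objective is at most $2L\|t\|\|Z^{(0)}\|$. It equals $2L$ exactly when $Z$ maximizes (2) and $t$ is the unit vector along $(vZ^{(d)})^{\mathsf T}$. Such a pair can meet the last constraint exactly when $\rho\ge\rho^\star$.

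The bound on $\rho^\star$ follows from (9). If every $W^{(k)}$ is a multiple of the identity, then $L=\|v\|\pi_d$. Every maximizer then has $\|Z^{(d)}\|\ge\pi_d$, which forces equality throughout (9). ∎

## B From Tangent Positivity to Semidefiniteness

Let a finite index set be divided into consecutive layers. Let $A$ be a square matrix whose only nonzero blocks $A_k$ map layer $k-1$ to layer $k$. For a matrix $E$ with $r$ columns, define
$$Q_A(E)=\sum_i\langle E_i,E_i-(AE)_i\rangle,\qquad\theta(A)=\lambda_{\max}\big(\tfrac12(A+A^{\mathsf T})\big).$$
Then $Q_A\succeq0$ if and only if $\theta(A)\le1$.

For each index $i$, fix $u_i,\bar y_i\in\mathbb R^r$ with $\|u_i\|=1$ and $\|\bar y_i\|\le1$. Put $w_i=(u_i+\bar y_i)/2$. Call $E$ *tangent* if
$$\langle u_i,E_i\rangle=\langle w_i,(AE)_i\rangle\quad\text{for all }i.\tag{10}$$
Call $A$ *stable* if $Q_A(E)\ge0$ for every tangent $E$.

**Proposition 1.** *If $r\ge3$ and $A$ is stable with $d+2$ layers, then $\theta(A)\le e^{\varepsilon(d,r)}$.*

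Let $P_i=w_iw_i^{\mathsf T}/\langle u_i,w_i\rangle$, with $P_i=0$ if $w_i=0$. Since $\|w_i\|^2-\langle u_i,w_i\rangle=(\|\bar y_i\|^2-1)/4\le0$, this is well defined, and
$$0\preceq P_i\preceq I,\qquad\|P_i\|\le1,\qquad P_iu_i=w_i.$$
We write $P$ for the map that applies $P_i$ to row $i$. To *propagate* at $i$ means to set $E_i=P_i(AE)_i$. A propagated row satisfies (10) and contributes a nonpositive term to $Q_A$.

**Lemma 1.** *If $A$ is stable, then so is its restriction to any interval of layers, and so is $tA$ for $0<t\le1$.*

*Proof.* Extend a tangent matrix on the interval by zero on earlier layers and by propagation on later ones. The extension is tangent, and the form does not increase. This proves the first claim.

If $E$ is tangent for $tA$, then $\tilde E^{(k)}=t^{-k}E^{(k)}$ is tangent for $A$. Let $a_k$ be the contribution of layer $k$ to $Q_A(\tilde E)$. By the first claim, all initial partial sums of $(a_k)$ are nonnegative. Abel summation gives $Q_{tA}(E)=\sum_kt^{2k}a_k\ge0$. ∎

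**Lemma 2.** *Let $\theta=\theta(A)>0$, and let $\xi$ be a unit top eigenvector of $\frac12(A+A^{\mathsf T})$.*

(i) *For $j<k$, the map $A_kPA_{k-1}\cdots PA_{j+1}$ has operator norm at most $2\theta^{k-j}$.*

(ii) $\|A\xi\|^2\le2\theta^2$.

*Proof.* Dividing $A$ by $\theta$, we may assume $\theta=1$. Then $Q_A\succeq0$.

(i) Start with any $E^{(j)}$ and propagate through layer $k-1$. Put $Y=A_kE^{(k-1)}$ and $E^{(k)}=Y/2$, and set all other layers to zero. Then $0\le Q_A(E)\le\|E^{(j)}\|^2-\|Y\|^2/4$.

(ii) Put $y=A\xi$, and let $\xi'$ be the truncation of $\xi$ to the layers before $k$. Since $\xi$ lies in the kernel of $Q_A$, we have $Q_A(\xi')=\frac12\langle\xi^{(k)},y^{(k)}\rangle$. Placing $y^{(k)}/2$ in layer $k$ of $\xi'$ lowers this value by $\|y^{(k)}\|^2/4$. Hence $\|y^{(k)}\|^2\le2\langle\xi^{(k)},y^{(k)}\rangle$. Sum over $k$ and use $\langle\xi,y\rangle=1$. ∎

**Lemma 3.** *If $A$ is stable with $\ell$ layers and $r\ge6\ell(\ell+3)$, then $\theta(A)<e^{4\ell/r}$.*

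*Proof.* Suppose not. By Lemma 1, we may scale $A$ so that $\theta:=\theta(A)=e^{4\ell/r}$. Take $\xi$ as in Lemma 2, and put $y=A\xi$ and
$$\sigma_i=y_iw_i-\xi_iu_i=\tfrac12\big(y_i\bar y_i-(2\xi_i-y_i)u_i\big)\in\mathbb R^r.$$
By Lemma 2(ii),
$$\sum_i\|\sigma_i\|^2\le\tfrac12\big(\|y\|^2+\|2\xi-y\|^2\big)=\|y\|^2+2-2\theta\le2\theta^2.\tag{11}$$

For $a=1,\dots,r$, define $E^a$ layer by layer through
$$E_i^a=P_i(AE^a)_i+\sigma_{i,a}u_i.$$
The choice of $\sigma_i$ makes $\xi e_a^{\mathsf T}+E^a$ tangent. Since $\xi$ is an eigenvector of $Q_A$ with eigenvalue $1-\theta$, stability gives
$$0\le(1-\theta)\big(1+2\langle\xi e_a^{\mathsf T},E^a\rangle\big)+Q_A(E^a).$$
Summing over $a$, we obtain
$$r(\theta-1)\le\sum_aQ_A(E^a)+2(\theta-1)\Big|\sum_a\langle\xi e_a^{\mathsf T},E^a\rangle\Big|.\tag{12}$$

To bound the right side, define nonnegative vectors $\alpha,\beta\in\mathbb R^\ell$ by
$$\alpha_k^2=\sum_{i\in\text{layer }k}\|\sigma_i\|^2,\qquad\beta_k^2=\sum_a\|(AE^a)^{(k)}\|^2.$$
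Unrolling the recursion and applying Lemma 2(i) and Minkowski's inequality gives $\beta_k\le2\sum_{j<k}\theta^{k-j}\alpha_j$. Therefore
$$\alpha_k+\beta_k\le\theta^{\ell-1}\Big(\alpha_k+2\sum_{j<k}\alpha_j\Big).\tag{13}$$

Write $Y_i^a=(AE^a)_i$. Since $\|P_i-I/2\|_{\rm op}\le1/2$,
$$\langle E_i^a,E_i^a-Y_i^a\rangle=\|E_i^a-\tfrac12Y_i^a\|^2-\tfrac14\|Y_i^a\|^2\le\sigma_{i,a}^2+|\sigma_{i,a}|\,\|Y_i^a\|.$$
By Cauchy–Schwarz, (13) and (11),
$$\sum_aQ_A(E^a)\le\sum_k\alpha_k(\alpha_k+\beta_k)\le\theta^{\ell-1}\Big(\sum_k\alpha_k\Big)^2\le2\ell\theta^{\ell+1}.$$

For the other term, the Frobenius bound $\|P_i\|\le1$ gives
$$\Big|\sum_a\langle\xi e_a^{\mathsf T},E^a\rangle\Big|=\Big|\sum_i\xi_i\Big(\sum_a\langle P_ie_a,Y_i^a\rangle+\langle\sigma_i,u_i\rangle\Big)\Big|\le\|\alpha+\beta\|\le2\ell\theta^\ell.$$
The last step uses (11) and the fact that the triangular matrix in parentheses in (13) has Frobenius norm at most $\sqrt2\,\ell$.

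Now (12) yields
$$4\ell<r(\theta-1)\le2\ell\theta^\ell(3\theta-2)\le2\ell\theta^{\ell+3}\le2\ell e^{2/3}<4\ell,$$
a contradiction. ∎

**Lemma 4.** *If $A$ is stable and $r\ge3$, then $\theta(A)\le2r/(r-2)$.*

*Proof.* Since $\theta(A)\le\max_k\|A_k\|_{\rm op}$, Lemma 1 reduces the claim to bounding $\|B\|_{\rm op}$ for two layers joined by a block $B$. Index the first layer by $j$ and the second by $i$. Choose unit vectors $\hat y_i$ with $\bar y_i=\|\bar y_i\|\hat y_i$. Put $\Pi_j=I-u_ju_j^{\mathsf T}$ and $\Pi_i'=I-\hat y_i\hat y_i^{\mathsf T}$.

Let $X$ have rows $X_j\perp u_j$, and put $Y=BX$. Appending the rows $\frac12(Y_i+\langle\bar y_i,Y_i\rangle u_i)$ gives a tangent matrix. Each appended row contributes $\frac14(\langle\bar y_i,Y_i\rangle^2-\|Y_i\|^2)\le-\frac14\|\Pi_i'Y_i\|^2$. Stability therefore gives $\sum_i\|\Pi_i'Y_i\|^2\le4\|X\|^2$.

Choose unit vectors $p,q$ with $p^{\mathsf T}Bq=\|B\|_{\rm op}$. Take $X_j=q_j\Pi_je_a$, pair $Y$ with the rows $p_i\Pi_i'e_a$, and sum over $a$. Cauchy–Schwarz gives
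$$\sum_{i,j}p_iB_{ij}q_j\operatorname{tr}(\Pi_i'\Pi_j)\le2(r-1).$$
Here $\operatorname{tr}(\Pi_i'\Pi_j)=r-2+\frac1r+\langle\hat y_i\hat y_i^{\mathsf T}-\frac1rI,\ u_ju_j^{\mathsf T}-\frac1rI\rangle$. Both matrices in the inner product have squared norm $1-1/r$, so that term contributes at least $-(1-1/r)\|B\|_{\rm op}$. Thus $\frac{(r-1)(r-2)}r\|B\|_{\rm op}\le2(r-1)$. ∎

*Proof of Proposition 1.* Lemma 3 with $\ell=d+2$ gives the bound $4(d+2)/r$ whenever it is claimed. It remains to show $\log\theta(A)\le17r^{-2/3}$.

For $r<108$, use Lemma 4. The quantity $r^{2/3}\log\frac{2r}{r-2}$ is at most $10^{2/3}\log6<9$ for $r\le10$. For $10\le r<108$, it is at most $108^{2/3}\log2+10^{2/3}/4<17$.

For $r\ge108$, put $\ell=\lfloor(r/4)^{1/3}\rfloor\ge3$. Then $r\ge4\ell^3\ge6\ell(\ell+3)$. We use a discrete form of the standard IMS localization argument. Let $\chi_j$ be proportional to $\sin\frac{\pi j}{\ell+1}$ for $1\le j\le\ell$ and zero otherwise, with $\sum_j\chi_j^2=1$. Then $\sum_j\chi_j\chi_{j-1}=\cos\frac\pi{\ell+1}$.

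For a unit top eigenvector $\xi$ and $m\in\mathbb Z$, define $\xi_{[m]}^{(k)}=\chi_{k-m}\xi^{(k)}$. Each of these vectors is supported on at most $\ell$ consecutive layers. By Lemmas 1 and 3,
$$\theta(A)\cos\frac\pi{\ell+1}=\sum_m\langle\xi_{[m]},A\xi_{[m]}\rangle\le e^{4\ell/r}\sum_m\|\xi_{[m]}\|^2=e^{4\ell/r}.$$
Since $-\log\cos x\le0.57x^2$ on $[0,\pi/4]$, we conclude that
$$\log\theta(A)\le(1+0.57\pi^2)(4/r)^{2/3}<17r^{-2/3}.\qquad∎$$

We now return to networks. Given $Z^{(0)}$ and vectors $u_i,\bar y_i$ as above for each neuron, define the space of signals
$$\mathcal T=\{E:\ \langle Z^{(0)},E^{(0)}\rangle=0,\ \ \langle u_i,E_i\rangle=\langle w_i,(WE)_i\rangle\text{ for every neuron }i\}.$$

**Proposition 2.** *Let $r\ge3$, and suppose that real multipliers $(\zeta,\tau)$ satisfy $S_{\zeta,\tau}\ge0$ on $\mathcal T$. Then $\zeta\ge0$, $\tau\ge0$, and their inflation (7) is feasible for (1).*

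*Proof.* We prove $\tau\ge0$ by downward induction on the layers. Place a unit vector orthogonal to $u_j$ at neuron $j$, put zero elsewhere in that layer and earlier ones, and propagate. This gives $E\in\mathcal T$ with $0\le S_{\zeta,\tau}(E)\le2\tau_j$. Propagating from a unit $E^{(0)}\perp Z^{(0)}$ then gives $\zeta\ge0$.

By (8), adding $\nu(\zeta^\circ,\tau^\circ)$ preserves the hypothesis, and feasibility passes to the limit $\nu\downarrow0$. We may thus assume that all multipliers are positive.

Add a layer $d+1$ with $W^{(d)}=2V$. Put $D_0=\sqrt\zeta\,I$, $D_k=\operatorname{diag}(2\tau^{(k)})^{1/2}$ and $D_{d+1}=I$. Let $A_k=D_kW^{(k-1)}D_{k-1}^{-1}$. For $\tilde E^{(k)}=D_kE^{(k)}$, we have
$$Q_A(\tilde E)=S_{\zeta,\tau}(E)+\|E^{(d+1)}-VE^{(d)}\|^2.\tag{14}$$
For each input row, choose a unit $u_i$ such that $Z_i^{(0)}\in\mathbb Ru_i$. Choose the remaining data in layers $0$ and $d+1$ arbitrarily. If $\tilde E$ is tangent, then layers $0,\dots,d$ of $E$ form an element of $\mathcal T$. So $A$ is stable, and Proposition 1 gives $\theta(A)\le e^\varepsilon$.

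Inflation multiplies $D_k$ by $e^{(d+1-k)\varepsilon}$, which replaces $A$ by $e^{-\varepsilon}A$. Since $Q_{e^{-\varepsilon}A}\succeq0$, taking $E^{(d+1)}=VE^{(d)}$ in (14) gives $S_{\hat\zeta,\hat\tau}\succeq0$. ∎

## C Proofs of Theorem 2 and Corollary 1

**Part (a).** Near a point with all $s_i>0$, the map $\Theta\mapsto Z$ is a local diffeomorphism onto
$$\mathcal M=\{Z:\ \|Z^{(0)}\|=1,\ \psi_i(Z)=\delta^2/4\text{ for all }i\},$$
with inverse $u_i=(2Z_i-Y_i)/s_i$. The constraint gradients are linearly independent, because they are triangular in the layers and $\partial\psi_i/\partial Z_i=s_iu_i\ne0$. The tangent space is $\mathcal T$, with $\bar y_i=Y_i/s_i$ and $w_i=Z_i/s_i$.

At a critical point, there are Lagrange multipliers $(\zeta,\tau)$ with $\nabla S_{\zeta,\tau}(Z)=0$. Writing $\Lambda_k=\operatorname{diag}(\tau^{(k)})$, this reads
$$\zeta Z^{(0)}=(W^{(0)})^{\mathsf T}\Lambda_1Z^{(1)},\qquad\Lambda_k(2Z^{(k)}-Y^{(k)})=\begin{cases}(W^{(k)})^{\mathsf T}\Lambda_{k+1}Z^{(k+1)},&k<d,\\V^{\mathsf T}VZ^{(d)},&k=d.\end{cases}\tag{15}$$
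On all of $\mathcal M$, we have
$$F_{r,\delta}^2=\zeta+\tfrac12\delta^2\sum_i\tau_i-S_{\zeta,\tau}.\tag{16}$$
The Hessian condition is therefore $S_{\zeta,\tau}\ge0$ on $\mathcal T$. By Proposition 2, the multipliers are nonnegative and their inflation is feasible.

Downward induction in (5) and (15) gives $G_i=\tau_is_iu_i$, $H_i=\tau_iZ_i$ and $G^{(0)}=\zeta Z^{(0)}$. So the multipliers are those in (6). Finally, $\nabla S_{\zeta,\tau}(Z)=0$ implies $S_{\zeta,\tau}(Z)=0$. By (16) and Theorem 1(a), $\sqrt\zeta\le F_{r,\delta}(\Theta)\le L+K\delta$.

**Part (b).** We adapt the usual rank-deficiency argument. Call a neuron *idle* if $\tau_i=0$, and call the input rows idle if $\zeta=0$. The matrix of $S_{\hat\zeta,\hat\tau}$ is positive semidefinite and has a nonpositive diagonal entry at each idle index. Its corresponding row must vanish. Hence idle rows feed neither the output nor any non-idle neuron, and $S_{\zeta,\tau}$ does not depend on them.

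We claim that some unit vector $e$ is orthogonal to all non-idle rows of $Z$. If $r>N$, choose $e$ orthogonal to all hidden rows. Otherwise, choose $e$ with $Z^{(1)}e=0$. In both cases, the first equation in (15) handles the input. In the second case, suppose that the claim holds in layers $k-1$ and $k$, where $k<d$. Then (15) gives $(W^{(k)})^{\mathsf T}\Lambda_{k+1}Z^{(k+1)}e=0$, and full row rank extends the claim to layer $k+1$.

It follows that $u_i,w_i\perp e$ at every non-idle neuron. Given a one-column signal $\xi$, put $E_i=\xi_ie$ on non-idle rows. Put zero on idle input rows, and propagate at idle neurons. Then $E\in\mathcal T$, so $S_{\zeta,\tau}(\xi)=S_{\zeta,\tau}(E)\ge0$. Thus $(\zeta,\tau)$ is feasible without inflation, and (16) shows global optimality.

**Part (c).** Let $Z^*$ maximize (2) within a closed ball $B$ centered at $Z^*$. For $h>0$, let $Z^h$ maximize
$$\|VZ^{(d)}\|^2-\|Z-Z^*\|^4\quad\text{over}\quad\{Z\in B:\ \|Z^{(0)}\|=1,\ \psi_i(Z)\le h\text{ for all }i\}.$$
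Every limit point as $h\downarrow0$ is feasible for (2) and has perturbed objective at least that of $Z^*$. So $Z^h\to Z^*$, and the ball constraint is eventually inactive.

At an active neuron, $\|2Z_i-Y_i\|^2=\|Y_i\|^2+4h>0$. The active gradients are therefore independent, as in (a). Define $u_i,\bar y_i$ as in (a) at active neurons, with $\delta^2=4h$, and arbitrarily at the others. The first- and second-order necessary conditions give $\zeta\in\mathbb R$ and $\tau\ge0$, with $\tau_i=0$ at inactive neurons, such that
$$\nabla S_{\zeta,\tau}(Z^h)=o(1),\qquad S_{\zeta,\tau}(E)\ge-\nu\|E\|^2\ \text{ on }\mathcal T,\qquad\nu=6\|Z^h-Z^*\|^2.$$
Pairing the first relation with $Z^h$ gives $\zeta+2h\sum_i\tau_i=\|VZ^{*(d)}\|^2+o(1)$. By (8), Proposition 2 applies to $(\zeta,\tau)+\nu(\zeta^\circ,\tau^\circ)$. Hence
$$L^2\le e^{2(d+1)\varepsilon}(\zeta+\nu\zeta^\circ)\le e^{2(d+1)\varepsilon}\|VZ^{*(d)}\|^2+o(1).$$
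Let $h\downarrow0$. The other inequality is weak duality. ∎

**Proof of Corollary 1.** Let $J$ be $F_{r,\delta}^2$ composed with normalization. It is analytic near the compact product of spheres, where $\nabla J$ equals the Riemannian gradient. For small $h$, the iterates satisfy
$$\|\Theta_{t+1}-\Theta_t\|\le h\|\nabla J(\Theta_t)\|,\qquad J(\Theta_{t+1})-J(\Theta_t)\ge\tfrac h2\|\nabla J(\Theta_t)\|^2.$$
By the Łojasiewicz argument of Absil et al. (2005), a sequence with these properties converges if it has an accumulation point at which $J$ is analytic. The limit is critical, because the squared gradient norms are summable.

For small $h$, the update map has an invertible differential everywhere. At a critical point, this differential is $I+h\operatorname{Hess}F_{r,\delta}^2$. So a critical point that is not second-order critical is a fixed point with an eigenvalue above $1$. For a $C^1$ map with everywhere invertible differential, the initial points converging to such fixed points form a null set (Lee et al., 2017, Theorem 2). Finally, (6) is continuous in $\Theta$ when $\delta>0$. ∎

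## D Proof of Theorem 3

**The network.** Put
$$j=\min\{d,\lfloor r^{1/3}\rfloor\},\qquad M=\sqrt{r/j},\qquad\kappa=\frac1{4j},\qquad\eta=\frac1{400M^2}.$$
Note that $M\ge1$ and $\sqrt{rj}\le M^2$.

Divide each hidden layer into $r$ groups. Each group contains a first and a second pair of neurons. In every pair, change coordinates to the sum and the difference, each divided by $\sqrt2$. Let $\mu\in\mathbb R^{2r}$ collect the sums. Write the vectors of differences of the first and second pairs as
$$p\,\mathbf 1/\sqrt r+\omega'\quad\text{and}\quad q\,\mathbf 1/\sqrt r+\omega'',\qquad\omega',\omega''\perp\mathbf 1,$$
and put $\omega=(\omega',\omega'')$. In these orthogonal coordinates, define
$$W(\mu,p,q,\omega)=\big(\mu,\ (1+\eta)p-\tfrac q2,\ \tfrac p2,\ (1-\kappa)\omega\big),\qquad V(\mu,p,q,\omega)=\big(\mu,\ p-\tfrac q2\big).$$
The map $W$ is invertible. Use it in every layer, with the input restricted to the subspace $q=0$, $\omega=0$.

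Start from $\mu=0$ and $p=1$. Give all first pairs slope $1$ and all second pairs slope $0$. This signal is feasible for (2), and its output has norm $(1+\eta)^d$. This proves the bound on $L$.

**A positivity estimate.** Let $S=S_{1,\mathbf 1}$. Consider a one-column signal $\xi$ with coordinates $(\mu_k,p_k,q_k,\omega_k)$ in layer $k$. Below, sums run over $k=1,\dots,d$ unless indicated. Put
$$R^2=\sum p_{k-1}^2,\qquad\mathcal E^2=\sum\big((p_k-p_{k-1})^2+q_k^2+\kappa\|\omega_k\|^2\big)+\|\omega_d\|^2.$$
With $p_{d+1}:=p_d$, direct expansion gives
$$\begin{aligned}S(\xi)={}&\sum\|\mu_k-\mu_{k-1}\|^2+\sum(p_k-p_{k-1})^2-2\eta\sum p_kp_{k-1}\\&+2\sum q_k^2-\tfrac14q_d^2+\sum q_k(p_{k+1}-p_{k-1})+2\sum\langle\omega_k,\omega_k-(1-\kappa)\omega_{k-1}\rangle.\end{aligned}$$
The sum mixing $p$ and $q$ is at least $-\frac23\sum(p_k-p_{k-1})^2-\frac32\sum q_k^2$. The last term is at least $\kappa\sum\|\omega_k\|^2+\|\omega_d\|^2$. Also, $\sum p_kp_{k-1}\le R^2+R\mathcal E$. Hence
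$$S(\xi)\ge\sum\|\mu_k-\mu_{k-1}\|^2+\tfrac14\mathcal E^2-2\eta(R^2+R\mathcal E).\tag{17}$$

Now suppose that $\xi$ is *linear on group $a$*, meaning that $\xi_i=(W\xi)_i$ on that group in every layer. Let $h_k$ be coordinate $a$ of $\omega_k''$, so that $h_0=0$. The difference coordinate of the second pair gives
$$p_{k-1}=2q_k+2\sqrt r\,\big(h_k-(1-\kappa)h_{k-1}\big).$$
Multiply by $p_{k-1}$ and sum by parts:
$$R^2=2\sum q_kp_{k-1}+2\sqrt r\Big(\sum_{k=1}^{d-1}h_k(p_{k-1}-p_k+\kappa p_k)+h_dp_{d-1}\Big).$$
One of $p_{d-j},\dots,p_{d-1}$ has absolute value at most $R/\sqrt j$. Thus $|p_{d-1}|\le R/\sqrt j+\sqrt j\,\mathcal E$. Cauchy–Schwarz now gives
$$R^2\le2R\mathcal E+2\sqrt r\,\mathcal E\Big(\frac{\mathcal E+\kappa R}{\sqrt\kappa}+\frac R{\sqrt j}+\sqrt j\,\mathcal E\Big)\le5MR\mathcal E+6M^2\mathcal E^2.$$
So $R\le6M\mathcal E$, and $2\eta(R^2+R\mathcal E)\le84\eta M^2\mathcal E^2=0.21\,\mathcal E^2$. By (17), $S(\xi)\ge\sum\|\mu_k-\mu_{k-1}\|^2+\mathcal E^2/25$. Together with $R\le6M\mathcal E$, this shows:
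$$S(\xi)>0\quad\text{if }\xi\ne0,\ \mu_0=0,\text{ and }\xi\text{ is linear on some group}.\tag{18}$$

**The local maximizer.** Let $Z^*$ have row $e_a/\sqrt{4r}$ at every neuron of group $a$. Give its input the same $\mu$-coordinates and $p=0$. Then $Z_i^*=Y_i^*\ne0$, and $Z^*$ is feasible for (2) with value $1$. It arises from (4) with $\delta=0$ and $u_i=e_a$.

For a feasible $Z$, let $\Delta$ be obtained by subtracting the input $\mu$-coordinates from the $\mu$-coordinates of every layer, including the input. Then $S(Z)=S(\Delta)$, and
$$\psi_i(Z)=\langle Z_i,\Delta_i-(W\Delta)_i\rangle,\qquad1-\|VZ^{(d)}\|^2=S(\Delta)+2\sum_i|\psi_i(Z)|.$$

Suppose that feasible points $Z\to Z^*$ have value above $1$. Then $\Delta\to0$, $S(\Delta)<0$, and $\sum_i|\psi_i(Z)|=O(\|\Delta\|^2)$. Let $E$ be a limit point of $\Delta/\|\Delta\|$. It has norm one, its input $\mu$-coordinates vanish, and
$$S(E)\le0,\qquad\langle Z_i^*,E_i-(WE)_i\rangle=0\ \text{ for all }i.$$
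The last condition says that column $a$ of $E$ is linear on group $a$, for every $a$. This contradicts (18). Hence $Z^*$ is a local maximizer of (2). By continuity of $\Theta\mapsto Z$, its parameter is a local maximizer of $F_{r,0}$.

**Scalar output.** Let $O:\mathbb R^{2r+1}\to\mathbb R^{4r}$ be the isometry sending $(\mu,t)$ to the coordinates $(\mu_l\pm t/\sqrt{2r})/\sqrt2$, for $l=1,\dots,2r$. Add a hidden layer with weight blocks $OV$ and $-OV$, and give every new neuron output weight $1/\sqrt{4r}$.

In (2), two neurons with preactivations $Y$ and $-Y$ have outputs whose sum has norm at most $\|Y\|$. The sum equals $\|Y\|e_1$ if both use $u=e_1$ in (4). By Cauchy–Schwarz, the new objective is therefore at most $\|VZ^{(d)}\|$. Equality is attainable whenever the rows of $OVZ^{(d)}$ have equal norms. These norms are equal and nonzero both at $Z^*$ and at the signal of value $(1+\eta)^d$. The local maximizer and the lower bound on $L$ both carry over. ∎
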